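\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem*{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\DIST}{DIST}
\DeclareMathOperator{\tr}{tr}

\title{One Reflection Is Enough: A Short Proof of the M-Step Guarantee\\ for Learning Rewards and Worker Reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rankings are often learned from comparisons made by crowdworkers of unknown reliability. The BoRaEM algorithm of Shejole et al.\ estimates rewards and reliabilities together, and their main theorem states that every local minimum of its M-step is close to a global minimum. Their proof imports a general landscape theorem for matrix sensing. We give a short direct proof. We reflect one factor of the target matrix and take a single second derivative in the resulting direction. This step needs no balancing penalty, symmetric lifting, singular value decomposition or case analysis on the rank. We also prove the required isometry property for all iterations at once, using only the Golden--Thompson inequality. Besides the stated bound, we obtain one that remains valid without the original acyclicity assumption.
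\end{abstract}

\section{Introduction}\label{sec:intro}

Pairwise comparisons are a standard source of data for ranking items and for training reward models. When they come from a crowd, some workers are careful, some guess, and some answer adversarially. \citet{shejole} give each item a reward $r_j$ and each worker a competency $\beta_s$, and fit both with an expectation-maximization (EM) algorithm called BoRaEM. Its M-step is a nonconvex problem of the form
\[
\min_{\beta,r}\ \|\A(\beta r^\top)-u\|^2 .
\]
Their Theorem~1 asserts that $\A$ has the Restricted Isometry Property (RIP), and that a rank-one approximation error controls the distance from any local minimum to the global one. The second assertion carries the difficulty, and it is taken from \citet{park}.

In this work, we prove the theorem directly. Let $X=\beta r^\top$ come from a local minimum and let $Z=ab^\top$ be any competitor. Let $b'$ be the mirror image of $b$ in the hyperplane orthogonal to $r$. If $(\beta,r)$ moves in the direction $(a,b')$, the product moves with velocity $ar^\top+\beta b'^\top$. When $\|\beta\|=\|r\|$ and $\|a\|=\|b\|$,
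\[
\|ar^\top+\beta b'^\top\|_F^2=2\|X\|_F\|Z\|_F-2\ip XZ\le\|X-Z\|_F^2 .
\]
The second-order term $ab'^\top$ differs from $Z-X$ by a matrix orthogonal to the gradient. These two facts turn the second derivative test into the error bound.

The printed theorem needs care on three points: the normalization in its distance, a logarithm in its sample size, and the exponents in its bound. Section~\ref{sec:analysis} explains each. We prove the bound both with the printed exponents and with the ones that scale correctly.

\section{Related Work}\label{sec:related}

\citet{bhojanapalli} showed that positive semidefinite matrix sensing has no spurious local minima under RIP. \citet{park} extended this to rectangular matrices. They add a balancing penalty, lift to a symmetric problem, align the factors, and estimate five Hessian terms with the help of two auxiliary lemmas. A lemma of \citet{tu} then converts the matrix error into a factor error. \citet{ge} gave a streamlined analysis that also uses the penalty and the lifting. We work with the M-step objective as it stands. Inequality~\eqref{eq:factor} below is a rank-one counterpart of the lemma of Tu et al.

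The closest work is \citet{ha}. They prove that second-order critical points of the unpenalized problem are fixed points of projected gradient descent, which gives the RIP threshold $1/3$. Our inequality~\eqref{eq:key} is the rank-one form of that fixed-point property, so both the inequality and the threshold are theirs. Their proof characterizes fixed points through singular value decompositions, tests the Hessian on singular vectors of the iterate and of the gradient, and treats rank-deficient points by a separate scaling argument. We also use a scaling parameter, but the reflected direction gives~\eqref{eq:key} at once, in every case. To our knowledge this derivation is new.

\citet{zhang} found the sharp threshold $1/2$ for noiseless rank-one problems. \citet{mcraezhang} obtained sharp thresholds and noise bounds in every rank. \citet{mcrae} weakened the RIP assumption, with a proof that combines a reduction to balanced factors, a Hessian computation along the aligned difference of the factors, and a norm inequality. These results are more general or sharper than our Lemma~\ref{lem:local}. Our contribution to that lemma is the simpler proof.

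Our proof of RIP applies the trace-exponential method of \citet{aw} to random projections.

\paragraph{Organization}
Section~\ref{sec:problem} describes the model and Section~\ref{sec:algorithm} recalls the algorithm. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Problem Formulation}\label{sec:problem}

There are $M$ workers, $K\ge2$ items and $N$ comparisons. In comparison $i$, worker $s_i$ prefers item $w_i$ to item $l_i$. In the Boltzmann-rational model, worker $s$ prefers $w$ to $l$ with probability $1/(1+e^{-\beta_s(r_w-r_l)})$. We write $\theta=(\beta,r)\in\R^M\times\R^K$.

We use the sampling model of the analysis in \citet{shejole}: the worker and the two items of every comparison are drawn uniformly, and all draws are independent. The two items can therefore coincide, in which case the comparison carries no information.

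The model is unchanged by the shifts $r\mapsto r+d\one$ and the rescalings $(\beta,r)\mapsto(\nu\beta,r/\nu)$. It depends only on the centered product
\[
X(\theta)=\beta\,(r-\bar r\one)^\top\ \in\ \V:=\{X\in\R^{M\times K}:X\one=0\},
\]
where $\bar r$ is the mean reward. A matrix of rank at most one has a \emph{balanced} factorization $ab^\top$, meaning $\|a\|=\|b\|$. The stacked vector $(a,b)$ is unique up to sign. For two such matrices $X,Z$ with stacked balanced factors $x,z$, put
\[
\DIST(X,Z)=\min\{\|x-z\|,\|x+z\|\}.
\]
This is a metric. As an argument of $\DIST$, a parameter $\theta$ stands for $X(\theta)$. For centered, balanced $\theta$ this is the distance used by \citet{park} and \citet{shejole}. Some normalization is unavoidable, because shifts and rescalings move a local minimum arbitrarily far while keeping it a local minimum.

\section{BoRaEM Algorithm}\label{sec:algorithm}

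\citet{shejole} derive the following two steps from the P\'olya--Gamma augmentation of \citet{polson}. Write $\psi_i(\theta)=\beta_{s_i}(r_{w_i}-r_{l_i})$.

\subsection{E-step}
From the current iterate $\theta^{(t)}$, compute weights $c_i>0$ by
\[
c_i^2=\frac{\tanh(\psi_i(\theta^{(t)})/2)}{2\psi_i(\theta^{(t)})},
\]
with the value $1/4$ when $\psi_i(\theta^{(t)})=0$. As in their analysis, the current iterate is assumed to lie in $[-1,1]^M\times[-R,R]^K$. The function $\tanh(x)/x$ is even and decreases for $x>0$, so
\begin{equation}\label{eq:weights}
1-\epsilon\le4c_i^2\le1,\qquad\text{where }\ \epsilon:=1-\frac{\tanh R}{R}\le\frac{R^2}{3}.
\end{equation}

\subsection{M-step}
Maximize $Q(\theta)=\frac12\sum_i\bigl(\psi_i(\theta)-c_i^2\psi_i(\theta)^2\bigr)$ over $\R^M\times\R^K$. Set $\alpha=\sqrt{MK/(2N)}$ and
\[
\A(X)_i=2\alpha c_i\,(X_{s_iw_i}-X_{s_il_i}),\qquad u_i=\frac{\alpha}{c_i},\qquad f(\theta)=\|\A(\beta r^\top)-u\|^2 .
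\]
Expanding the square gives $f=\|u\|^2-8\alpha^2Q$, so the M-step minimizes $f$. Note that $\A(\beta r^\top)=\A(X(\theta))$. We suppress the dependence of $\A$, $u$ and $f$ on $t$.

\section{Convergence Analysis}\label{sec:analysis}

Since $\A$ vanishes on matrices with constant rows, isometry is measured on $\V$.

\begin{definition}[RIP]
We say that $\A$ satisfies RIP with $\mu_k=\mu$ if every $X\in\V$ of rank at most $k$ obeys
\[
(1-\mu)\|X\|_F^2\le\|\A(X)\|^2\le(1+\mu)\|X\|_F^2 .
\]
\end{definition}

\begin{lemma}\label{lem:rip}
Let $\delta,\eta\in(0,1)$ and $N\ge4MK\delta^{-2}\ln(2MK/\eta)$. With probability at least $1-\eta$, the operator $\A$ satisfies RIP with $\mu_k=\epsilon+\delta$, for all $k$ and at all iterations.
\end{lemma}

The next lemma is deterministic and replaces the appeal to \citet{park}.

\begin{lemma}\label{lem:local}
Suppose that $\A$ satisfies RIP with $\mu_2=\mu<1/3$, and let $y\in\R^N$ be arbitrary. If $\theta$ is a local minimum of $\|\A(\beta r^\top)-y\|^2$, then every $Z\in\V$ of rank at most one satisfies
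\[
\|X(\theta)-Z\|_F\le\frac{2\sqrt{1+\mu}}{1-3\mu}\,\|y-\A(Z)\| .
\]
\end{lemma}

Let $X^*$ minimize $\|\A(X)-u\|$ over $\V$. Let $\sigma_1(X^*)$ be its largest singular value and $X_1^*$ a best rank-one approximation in Frobenius norm. We call $X^*$ an \emph{exact fit} if $\A(X^*)_i=u_i$ whenever $w_i\ne l_i$. \citet{shejole} define $X^*$ by the equation $\A(X^*)=u$, and assume acyclic worker comparison graphs in order to solve it. Their $X^*$ is thus an exact fit. Ours exists for every dataset.

\begin{theorem}\label{thm:main}
Let $R=0.1$.
\begin{enumerate}
\item[(a)] If $\eta\in(0,1)$ and $N\ge1200^2MK\ln(2MK/\eta)$, then with probability at least $1-\eta$ the operator $\A$ satisfies RIP with $\mu_2=\mu_4=0.005$ at every iteration.
\end{enumerate}
Now take any dataset and any iteration at which RIP holds with $\mu_2=0.005$. Let $\theta$ be a local minimum and $\theta^*$ a global minimum of $f$, and put $\Delta=\max\{\DIST(\theta,\theta^*),\DIST(\theta,X_1^*)\}$.
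\begin{enumerate}
\item[(b)] We have
\[
\sigma_1(X^*)\,\Delta^2\le68\,\|\A(X^*-X_1^*)\|^2 .
\]
\item[(c)] If $X^*$ is an exact fit, then also
\[
\Delta\le\frac{1250}{3\sigma_1(X^*)}\,\|\A(X^*-X_1^*)\| .
\]
\end{enumerate}
\end{theorem}

Parts (a) and (c) are Theorem~1 of \citet{shejole}, with the sample size made explicit. Their statement measures distance to $\theta^*$ and their proof measures distance to $X_1^*$. The quantity $\Delta$ covers both.

\begin{remark}[The exponents]
Part (b) is the substantive bound. The inequality in (c) comes from Remark~3 of \citet{park}, which appears to have lost two squares. It is deduced there from their Corollary~2.2, which bounds $\sigma_1\DIST^2$ by about $422$ times the \emph{squared} residual when the RIP constants are $0.005$. Since $68<1250/3$, part (b) proves the theorem with the squares restored, and it needs no acyclicity.

The unsquared inequality cannot follow from RIP alone. Multiplying $u$ by $\nu>0$ multiplies its left side by $\sqrt\nu$ and leaves its right side unchanged. The left side can be positive, for example when $\A$ is an isometry and the top singular value of $X^*$ is repeated. Part (c) holds for a degenerate reason: we show that RIP and an exact fit can occur together only if $K=2$, and then both sides vanish.
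\end{remark}

\begin{remark}[The sample size]
Lemma~1 of \citet{shejole} has $\ln(2/\eta)$ where ours has $\ln(2MK/\eta)$. It controls a single fixed matrix, whereas RIP concerns all low-rank matrices together. For RIP the extra logarithm cannot be dropped. Fix $K$, let $M\to\infty$, and take $N=O(M)$. By the coupon collector's problem, with probability tending to one some worker $s$ receives no comparison. Then $\A$ annihilates $e_s(e_1-e_2)^\top\in\V$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We proved the M-step guarantee for BoRaEM from one second derivative and one concentration estimate. Like the original theorem, the result describes the local minima of each M-step and does not identify the limit of the EM iterates. A guarantee for sparse data, where each worker sees few items and RIP fails, would need a different argument.

\appendix

\section{Convergence Analysis: Proofs}\label{app:proofs}

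\subsection{Restricted Isometry}

We use the Golden--Thompson inequality \citep{golden,thompson}: real symmetric matrices $G,H$ of the same size satisfy $\tr e^{G+H}\le\tr(e^Ge^H)$.

\begin{proof}[Proof of Lemma~\ref{lem:rip}]
Let $P_i$ be the orthogonal projection of $\V$ onto the span of $e_{s_i}(e_{w_i}-e_{l_i})^\top$, so that $\ip{X}{P_iX}=\frac12(X_{s_iw_i}-X_{s_il_i})^2$. This projection does not depend on which item won, so the $P_i$ are independent. The rows of $X\in\V$ sum to zero, so $\E\ip{X}{P_iX}=\|X\|_F^2/(MK)$, that is, $\E P_i=I/(MK)$. With $n=N/(MK)$,
\[
\|\A(X)\|^2=\frac1n\sum_{i=1}^N4c_i^2\,\ip{X}{P_iX}.
\]
By~\eqref{eq:weights}, it suffices to show that all eigenvalues of $S=\sum_iP_i$ lie in $[(1-\delta)n,(1+\delta)n]$. This event does not involve the weights, so it serves every iteration.

Since $P_i$ is a projection, $e^{\lambda P_i}=I+(e^\lambda-1)P_i$, whose mean is a multiple of $I$. Remove the summands of $S$ one at a time, using Golden--Thompson and independence. For $|\lambda|\le1$ this gives
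\[
\E\tr e^{\lambda S}\le(\dim\V)\Bigl(1+\frac{e^\lambda-1}{MK}\Bigr)^{N}\le MK\,e^{n(\lambda+\lambda^2)} .
\]
An eigenvalue above the interval forces $\tr e^{\lambda S}\ge e^{n(\lambda+\delta^2/2)}$ for $\lambda=\delta/2$. An eigenvalue below it forces the same for $\lambda=-\delta/2$. By Markov's inequality, each event has probability at most $MKe^{-n\delta^2/4}\le\eta/2$.
\end{proof}

\subsection{The Reflection Argument}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Shifting $r$ preserves local minimality, so assume $r\perp\one$. Write $Z=ab^\top$ with $b\perp\one$, and put
\[
X=\beta r^\top,\qquad D=Z-X,\qquad\rho=y-\A(X).
\]
Let $b'=b-\gamma r$ with $\gamma=2\ip br/\|r\|^2$, where $0/0=0$. Then $\|b'\|=\|b\|$ and $\ip{b'}{r}=-\ip br$. Hence $T=ar^\top+\beta b'^\top$ lies in $\V$, has rank at most two, and satisfies
\[
\|T\|_F^2=\|a\|^2\|r\|^2+\|\beta\|^2\|b\|^2-2\ip XZ .
\]
At the point $(\beta+\tau a,\,r+\tau b')$ the objective equals $\|\rho-\tau\A(T)-\tau^2\A(ab'^\top)\|^2$. This has a local minimum at $\tau=0$, so its $\tau^2$ coefficient is nonnegative:
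\[
2\ip{\rho}{\A(ab'^\top)}\le\|\A(T)\|^2 .
\]
Stationarity in $\beta$ says that $\rho\perp\A(hr^\top)$ for every $h\in\R^M$. Since $ab'^\top=D+(\beta-\gamma a)r^\top$, RIP gives
\[
2\ip{\rho}{\A(D)}\le(1+\mu)\bigl(\|a\|^2\|r\|^2+\|\beta\|^2\|b\|^2-2\ip XZ\bigr).
\]
This holds for each factorization $(\nu a,b/\nu)$ of $Z$. The infimum over $\nu>0$ of the sum of the first two terms in the bracket is $2\|X\|_F\|Z\|_F\le\|X\|_F^2+\|Z\|_F^2$. Therefore
\begin{equation}\label{eq:key}
2\ip{\rho}{\A(D)}\le(1+\mu)\|D\|_F^2 .
\end{equation}
Substitute $\rho=\A(D)+(y-\A(Z))$. By RIP for $D$ and the Cauchy--Schwarz inequality,
\[
(1-3\mu)\|D\|_F^2\le2\|y-\A(Z)\|\,\|\A(D)\|\le2\sqrt{1+\mu}\,\|y-\A(Z)\|\,\|D\|_F .\qedhere
\]
\end{proof}

\subsection{The Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) For $R=0.1$ we have $\epsilon\le1/300$. Apply Lemma~\ref{lem:rip} with $\delta=1/600$.

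\medskip
(b) Let $x=(p,q)$ and $z=(a,b)$ be balanced factors of two matrices $X$ and $Z$, with signs chosen so that $\ip xz\ge0$. Then $\|x\|^2=2\|X\|_F$, $\|z\|^2=2\|Z\|_F$, and $\ip xz^2\ge4\ip pa\ip qb=4\ip XZ$. Hence
\[
\|x-z\|^2\|x+z\|^2=4(\|X\|_F+\|Z\|_F)^2-4\ip xz^2\le8\|X-Z\|_F^2 .
\]
Since $\|x+z\|^2\ge2\|Z\|_F$, we obtain
\begin{equation}\label{eq:factor}
\|Z\|_F\,\DIST(X,Z)^2\le4\|X-Z\|_F^2 .
\end{equation}
The residual $u-\A(X^*)$ is orthogonal to $\A(\V)$, so replacing $u$ by $y=\A(X^*)$ changes $f$ by a constant. The rows of $X_1^*$ lie in the row space of $X^*$, so $X_1^*\in\V$. Also $\|X_1^*\|_F=\sigma_1(X^*)$. Lemma~\ref{lem:local} and~\eqref{eq:factor}, with $Z=X_1^*$, give
\[
\sigma_1(X^*)\DIST(\theta,X_1^*)^2\le\frac{16\cdot1.005}{0.985^2}\,\|\A(X^*-X_1^*)\|^2\le17\,\|\A(X^*-X_1^*)\|^2 .
\]
The same bound holds for $\theta^*$, which is also a local minimum. The triangle inequality gives (b), with $68=4\cdot17$.

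\medskip
(c) Let $J$ be the set of comparisons of worker $1$ with $w_i\ne l_i$, and put $\omega_i=4\alpha^2c_i^2$. For $v\in\R^K$, RIP applied to $e_1(v-\bar v\one)^\top$ gives
\[
0.995\,\|v-\bar v\one\|^2\le\sum_{i\in J}\omega_i(v_{w_i}-v_{l_i})^2\le1.005\,\|v\|^2 .
\]
Summing the left inequality over $v=e_1,\dots,e_K$ gives $2\sum_{i\in J}\omega_i\ge0.995(K-1)$, so $J$ is nonempty. By exactness and~\eqref{eq:weights},
\[
X^*_{1w_i}-X^*_{1l_i}=\frac{1}{2c_i^2}\in[2,\,2.01]\qquad(i\in J).
\]
In particular $\sigma_1(X^*)>0$. Place item $j$ on the unit circle at angle $\pi X^*_{1j}/2$. The two items of a comparison in $J$ are then almost antipodal, at squared distance at least $2+2\cos(0.005\pi)>3.99$. Add the right inequality for the two coordinate vectors of this placement:
\[
1.005K\ge3.99\sum_{i\in J}\omega_i\ge1.98(K-1).
\]
This forces $K=2$. Every matrix in $\V$ then has rank at most one, so $X^*=X_1^*$, and (b) gives $\Delta=0$.
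\end{proof}

\end{document}
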